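\documentclass[11pt, a4paper, oneside, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, mathtools, enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[ruled, vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\amb}{\mathcal{P}}
\newcommand{\atoms}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dF}[3]{{\rm d}F_{#1}(#2;#3)}
\newcommand{\ext}{\widehat{\varphi}}
\DeclareMathOperator{\tr}{tr}
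\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\vol}{vol}
\setlist[enumerate]{label={\rm(\roman*)}, itemsep=1mm, topsep=1mm, leftmargin=*}

\title[Nonlinear DRO without Strong Convexity]{Nonlinear Distributionally Robust Optimization without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article studies how many linearized worst-case problems must be solved to find an $\eps$-saddle point of a distributionally robust problem whose risk is nonlinear in the distribution. Let the risk be convex in an $n$-dimensional decision, and concave and $C$-smooth in the distribution, in the norm-free sense of Sheriff and Mohajerin Esfahani. Their Frank-Wolfe (FW) method makes $O((C+C_1^2/\alpha)/\eps)$ oracle calls when the risk is $\alpha$-strongly convex and its derivative is $C_1$-Lipschitz in the decision, and $O(1/\eps^2)$ calls without strong convexity. We remove both hypotheses. With their oracle, $O(nC/\eps+n\log(2B/\eps))$ calls suffice, where $B$ bounds the range of the risk. If the oracle also accepts an average of linearizations, then $(2+\eta)C/\eps+\widetilde O(n^2/\eta^3)$ calls suffice for every $\eta\in(0,1]$. The leading term is thus that of the classical FW bound for one fixed decision. It depends neither on the dimension nor on the coupling between the two players, and it is optimal up to an absolute constant. The proof rests on a stability property of Gaussian variational approximations under monotone changes of a convex function.
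\end{abstract}

\maketitle
\noindent\textbf{Keywords.} Frank-Wolfe algorithm, saddle point, oracle complexity, Gaussian smoothing

\section{Introduction}
A decision $x\in\X\subset\R^n$ often has to be made when the law of the uncertainty $\xi$ is known only to belong to an ambiguity set $\amb$. Distributionally robust optimization (DRO) evaluates the decision under the least favorable member of this set. When the criterion is an expected loss, the evaluation takes the form
\begin{equation}\label{eq:linear}
\text{Linear worst-case problem:}\qquad \sup_{\Q\in\amb}\ \E_{\Q}[\ell(\xi)],
\end{equation}
which is tractable for many losses and ambiguity sets \cite{KMNS}.

\paragraph{\bf Nonlinear DRO (NDRO)}
Criteria such as the variance and the entropic risk are concave, but not linear, in the distribution. They lead to
\begin{equation}\label{eq:ndro}
\text{NDRO:}\qquad \min_{x\in\X}\ \sup_{\P\in\amb}\ F(x,\P),
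\end{equation}
with $F$ convex-concave and $\amb$ typically of infinite dimension. We ask how many problems of the type \eqref{eq:linear} are needed to solve \eqref{eq:ndro}.

\paragraph{\bf Frank-Wolfe (FW) methods}
For a fixed decision, the FW algorithm solves the inner problem to accuracy $\eps$ with about $2C/\eps$ linear problems, where $C$ is a norm-free smoothness constant of $F(x,\cdot)$ \cite{Jaggi}. Sheriff and Mohajerin Esfahani \cite{SM} treat \eqref{eq:ndro} by applying FW to $\P\mapsto\min_x F(x,\P)$. To make this function smooth, they assume that $F$ is $\alpha$-strongly convex in $x$ and that its derivative in $\P$ is $C_1$-Lipschitz in $x$. Their main theorem \cite[Theorem~5.6]{SM} gives an $\eps$-saddle point after
\begin{equation}\label{eq:old}
O\Big(\frac{C}{\eps}+\frac{C_1^2}{\alpha\,\eps}\Big)
\end{equation}
oracle calls. Without strong convexity, a regularizer with $\alpha$ of order $\eps$ gives $O(1/\eps^2)$ \cite[Corollary~5.7]{SM}. They resort to this regularization in both of their portfolio examples. Projection-free saddle point methods in normed spaces are studied in \cite{KP,GSH}, and their bounds also involve a coupling constant. Vladarean, Doikov, Jaggi and Flammarion \cite{VDJF} obtain an affine-invariant $O(1/\eps)$ rate for nonsmooth composite objectives. Their oracle keeps the nonsmooth outer function, however, so each call is itself a max-min problem.

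\paragraph{\bf Cutting-plane methods}
Coupling constants can be traded for a dependence on $n$. The standard approach runs a cutting-plane method in $x$ and solves an inner problem for each cut \cite{Gladin}. With FW as the inner solver, the two costs multiply and give $O(n(1+C/\eps)\log(2B/\eps))$ calls, where $B$ bounds the range of $F$. Fomin and Gasnikov \cite{FG} recently showed how to share work between the inner problems. They assume projections and a smooth, strongly concave inner problem with condition number $\varkappa$, and they use $O((n+\sqrt{n\varkappa})\log(1/\eps))$ gradients. The dimension therefore still multiplies the inner cost. The logarithmic linear-oracle bounds of Halbey, Welzel and Pokutta \cite{HWP} grow with the dimension of the set on which the oracle acts, which here is $\amb$.

\paragraph{\bf Contributions}
We assume only that $F$ is convex-concave, bounded above, continuous in $x$ and $C$-smooth in $\P$, with $\X$ compact. The setting of \cite[Theorem~5.6]{SM}, where $\X$ may be unbounded, reduces to this one (Corollary~\ref{cor:SM}).
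\begin{enumerate}
\item {\bf An $O(1/\eps)$ rate without strong convexity.} With the oracle of \cite{SM}, we find an $\eps$-saddle point in $O(nC/\eps+n\log(2B/\eps))$ calls (Theorem~\ref{thm:main}(ii)). This part is an amortized center-of-gravity argument.

\item {\bf A dimension-free leading term.} Our main result lets the objective of an oracle call be an average of linearizations of $F$. For the regular risks of \cite{SM}, such a call is still a single problem \eqref{eq:linear}. For every $\eta\in(0,1]$, we need at most
\[
(2+\eta)\frac{C}{\eps}+O\Big(\frac{n^2}{\eta^3}\log^6\frac{40n(B+C)}{\eta\eps}\Big)
\]
calls (Theorem~\ref{thm:main}(iii)). Thus the term $C_1^2/(\alpha\eps)$ in \eqref{eq:old} is replaced by one that is polylogarithmic in $1/\eps$. To our knowledge, this is the first bound for \eqref{eq:ndro} whose leading term involves neither the dimension nor a coupling constant. By a classical lower bound, that term is optimal up to a factor $8+4\eta$ (Proposition~\ref{prop:lower}).

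\item {\bf Stability of Gaussian smoothing.} Suppose that a convex function increases pointwise. We show that its Gaussian variational value increases by almost the mean increment under the optimal Gaussian, up to an explicit threshold. This holds even if the increment is carried by a set of very small probability (Proposition~\ref{prop:stability}).
\end{enumerate}
As in \cite{FG,HWP}, the bounds count oracle calls and not the finite-dimensional computations between them. Remark~\ref{rem:limits} states the limitations.

Section~\ref{sec:models} introduces the assumptions, the oracles and the models of the worst-case risk. Section~\ref{sec:gauss} develops the Gaussian smoothing of these models. Section~\ref{sec:ndro} contains the algorithm and its guarantees. The proofs are collected in Section~\ref{sec:proofs}.

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|\cdot\|_o$, $\|\cdot\|_F$ for the operator and Frobenius norms. The vector $u$ is standard Gaussian in $\R^n$, and $\|f\|_p=(\E|f(u)|^p)^{1/p}$. The letters $c,c_0,c_1,\dots$ denote positive absolute constants. A positive number divided by $C=0$ is read as $+\infty$.

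\section{Worst-case Risk Models and FW Oracles}\label{sec:models}

\subsection{Regularity conditions}
For $\P,\Q\in\amb$ and $\gamma\in[0,1]$, let $\P_\gamma=\P+\gamma(\Q-\P)$. As in \cite{SM}, the G-derivative is
\[
\dF{x}{\P}{\Q}\coloneqq\lim_{\gamma\downarrow0}\frac{F(x,\P_\gamma)-F(x,\P)}{\gamma}.
\]

\begin{assumption}[NDRO regularity]\label{ass}
The set $\X\subset\R^n$ is compact and convex, $\amb$ is convex, and $F:\X\times\amb\to\R$. We are given $\P_0\in\amb$ and constants $B>0$, $C\ge0$ such that the following hold.
\begin{enumerate}
\item \emph{Convexity:} each $F(\cdot,\P)$ is convex and continuous, and each $F(x,\cdot)$ is concave.
\item \emph{Smoothness:} the G-derivatives are finite, and for all $x\in\X$, $\P,\Q\in\amb$ and $\gamma\in[0,1]$,
\[
\dF{x}{\P_\gamma}{\P}+\dF{x}{\P}{\P_\gamma}\le\gamma^2C.
\]
\item \emph{Range:} $F(x,\P)\le B+\min_{y\in\X}F(y,\P_0)$ for all $x\in\X$ and $\P\in\amb$.
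\end{enumerate}
\end{assumption}

Condition (ii) is the smoothness condition of \cite{SM}, where the constant is called $C_2$. We subtract a constant from $F$ so that $\min_y F(y,\P_0)=0$, and hence $F\le B$. We pass to the affine hull of $\X$, whose dimension we take to be $n\ge1$. By John's theorem \cite{John}, we may then choose affine coordinates in which
\begin{equation}\label{eq:john}
\mathbb B\subset\X\subset n\mathbb B .
\end{equation}
None of these steps changes $B$ or $C$. Accuracy is measured by
\[
\Gap(x,\P)\coloneqq\sup_{\Q\in\amb}F(x,\Q)-\inf_{y\in\X}F(y,\P).
\]
The value $F(x,\P)$ lies between the two terms. So a pair with $\Gap(x,\P)\le\eps$ is an $\eps$-saddle point in the sense of \cite[Definition~5.2]{SM}.

\subsection{FW oracles}
\begin{definition}[Single and averaged queries]\label{def:oracle}
A query consists of a tolerance $\delta>0$ and finitely many triples $(\lambda_i,x_i,\P_i)\in[0,1]\times\X\times\amb$, indexed by $i\ge1$, with $\sum_i\lambda_i=1$. The oracle returns some $\Q\in\amb$, together with the value
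\begin{equation}\label{eq:oracle}
g\coloneqq\sum_i\lambda_i\,\dF{x_i}{\P_i}{\Q},\quad\text{such that}\quad g\ \ge\ \sup_{\Q'\in\amb}\sum_i\lambda_i\,\dF{x_i}{\P_i}{\Q'}-\delta .
\end{equation}
A query with one triple is called \emph{single}, and a general one is called \emph{averaged}.
\end{definition}

Single queries are exactly the FW oracle of \cite{SM}. An averaged query also returns just one distribution.

\begin{example}[Averaged queries for regular risks]\label{ex:queries}
Suppose that $\dF{x}{\P}{\Q}=\E_\Q[\ell_{x,\P}(\xi)]$ for some loss $\ell_{x,\P}$, as is the case for all regular risks in \cite{SM}. Then \eqref{eq:oracle} is the problem \eqref{eq:linear} with $\ell=\sum_i\lambda_i\ell_{x_i,\P_i}$.
\begin{enumerate}[label={\rm(\alph*)}]
\item \emph{Decision-free statistic.} Let $F(x,\P)=\psi(x,\E_\P[T(\xi)])$. Up to a constant, $\ell=\langle w,T(\cdot)\rangle$ with $w=\sum_i\lambda_i\nabla_2\psi(x_i,\E_{\P_i}[T(\xi)])$. Averaging changes only the vector $w$.
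\item \emph{Variance.} Let $F(x,\P)$ be the variance of $x^\top\xi$. Up to a constant, $\ell$ is the quadratic function $\sum_i\lambda_i(x_i^\top(\xi-\E_{\P_i}\xi))^2$. For a type-2 Wasserstein ball with ellipsoidal support, the S-procedure used in \cite[Section~7]{SM} gives a semidefinite program of the same size as for a single query.
\item \emph{Entropic risk.} Let $F(x,\P)=\sum_j\vartheta_j^{-1}\log\E_\P[e^{-\vartheta_jx_j\xi_j}]$. The loss remains separable in the coordinates of $\xi$, but each exponential is replaced by a positive combination of exponentials.
\end{enumerate}
\end{example}

\subsection{Models of the worst-case risk}
As in fully corrective FW and cutting-set methods \cite{Jaggi,MB}, we keep every answer of the oracle. For a finite set $\atoms\subset\amb$ containing $\P_0$, the associated \emph{model} and lower bound are
\begin{equation}\label{eq:model}
\varphi(x)\coloneqq\max_{\P\in\conv\atoms}F(x,\P),\qquad L\coloneqq\min_{x\in\X}\varphi(x).
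\end{equation}
A maximizer in \eqref{eq:model} is called a \emph{best response} to $x$. Finding one is a concave problem over a finite-dimensional simplex and needs no oracle call. Progress will be expressed through
\[
\omega(g)\coloneqq\max_{\gamma\in[0,1]}\Big(\gamma g-\frac{C}{2}\gamma^2\Big).
\]
This function is convex, nondecreasing and $1$-Lipschitz on $\R$, and
\begin{equation}\label{eq:omega}
\min\Big\{\frac g2,\frac{g^2}{2C}\Big\}\le\omega(g)\le g\qquad\text{for }g>0.
\end{equation}

\begin{lemma}[Model one-step bounds]\label{lem:step}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item The extrema in \eqref{eq:model} are attained, and $\varphi:\X\to[0,B]$ is convex and lower semicontinuous. There is $\widehat\P\in\conv\atoms$ with $\min_xF(x,\widehat\P)=L$.
\item Consider a query in which each $\P_i$ is a best response to $x_i$. Let $(\Q,g)$ be the answer, and let $\varphi^+\ge\varphi$ be the model of $\atoms\cup\{\Q\}$. Then
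\begin{align}
\sup_{\Q'\in\amb}F\Big(\sum_i\lambda_ix_i,\Q'\Big)&\le\sum_i\lambda_i\varphi(x_i)+g+\delta,\label{eq:upper}\\
\sum_i\lambda_i\big(\varphi^+(x_i)-\varphi(x_i)\big)&\ge\omega(g).\label{eq:gain}
\end{align}
\end{enumerate}
\end{lemma}

\section{Gaussian Smoothing of the Models}\label{sec:gauss}
By \eqref{eq:gain}, an oracle call raises the model at the queried points, on average. The minimum of the model need not rise at all, because the minimizer can move. Strong convexity is what restrains this movement in \cite{SM}. We instead replace the minimum by a smoothed value that retains almost all of the average increase.

\subsection{Extension and potential}
Gaussians have unbounded support, so we first extend the model to $\R^n$. We use the gauge extension from bandit convex optimization, due to Fokkema, van der Hoeven, Lattimore and Mayo \cite{FHLM}; see also \cite{Lattimore}. Let $|y|_\X=\inf\{s>0:y\in s\X\}$. For $\beta\in(0,1/4]$, put
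\begin{gather*}
r(y)\coloneqq\max\Big\{1,\frac{|y|_\X}{1-\beta}\Big\},\qquad \Pi(y)\coloneqq\frac{y}{r(y)}\in(1-\beta)\X,\qquad G\coloneqq\frac{4B}{\beta},\\
\ext(y)\coloneqq r(y)\,\varphi(\Pi(y))+\frac B\beta\big(r(y)-1\big).
\end{gather*}

\begin{lemma}[Convex extension]\label{lem:ext}
For every model $\varphi$, the function $\ext$ is convex and $G$-Lipschitz on $\R^n$, and it equals $\varphi$ on $(1-\beta)\X$. Moreover,
\[
\ext\ge\varphi\circ\Pi,\qquad \ext(y)\ge\frac B\beta\Big(\frac{|y|}{n}-1\Big),\qquad L\le\min\ext\le L+\beta B .
\]
If $\varphi^+\ge\varphi$ is another model, then $\ext^+-\ext\ge(\varphi^+-\varphi)\circ\Pi$.
\end{lemma}

For a temperature $\tau>0$ and a convex Lipschitz function $f:\R^n\to\R$, define the \emph{Gaussian potential}
\begin{equation}\label{eq:J}
J_f(m,A)\coloneqq\E f(m+Au)-\tau\log\det\Big(\frac{A}{2n}\Big),\qquad J_f^*\coloneqq\inf_{m,A}J_f(m,A),
\end{equation}
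where $m\in\R^n$ and $A$ is symmetric positive definite. Up to scaling and a constant, this is the objective of Gaussian variational inference for the density proportional to $e^{-f/\tau}$. It is convex in $(m,A)$; cf.\ \cite{CB}.

\begin{lemma}[Smoothing bias]\label{lem:bias}\
\begin{enumerate}
\item If $f$ attains its minimum and $(m,A)$ minimizes $J_f$, then $\E f(m+Au)\le\min f+n\tau$.
\item Let $f=\ext$ for a model $\varphi$, and let $n\tau\le B$. Then $J_f$ has a minimizer. Every minimizer $(m,A)$ satisfies $\|A\|_o\le2n$ and
\[
L\ \le\ \E f(m+Au)\ \le\ J_f^*\ \le\ L+\beta B+n\tau\Big(1+\log\frac{2nG}{\tau}\Big).
\]
\end{enumerate}
\end{lemma}

\subsection{Stability}
We parametrize Gaussians by $\theta=(d,D)$, with $d\in\R^n$ and $D$ symmetric, and write
\[
\E_\theta f\coloneqq\E f(d+(I+D)u),\quad |\theta|^2\coloneqq|d|^2+\|D\|_F^2,\quad S_\theta(y)\coloneqq d^\top y+y^\top Dy-\tr D .
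\]
In the next lemma the errors are proportional to the $L^1$ bound on $f$. The $L^2$ norm enters only through the logarithmic parameter $q$.

\begin{lemma}[Change of Gaussian measure]\label{lem:change}
There is an absolute constant $c_0\ge1$ with the following property. If $q\ge2$, $\|f\|_1\le b$, $\|f\|_2\le b\,e^{q/2}$ and $|\theta|\le1/(c_0q)$, then
\begin{align}
|\E_\theta f-\E_0f|&\le c_0\,q\,|\theta|\,b,\label{eq:first}\\
|\E_\theta f-\E_0f-\E_0[fS_\theta]|&\le c_0\,q^2|\theta|^2\,b.\label{eq:second}
\end{align}
\end{lemma}

\begin{proposition}[Monotone stability]\label{prop:stability}
Let $f\le f^+$ be convex $G$-Lipschitz functions on $\R^n$. Suppose that $f$ attains its minimum, that $(m,A)$ minimizes $J_f$, and that
\[
b\coloneqq\E(f^+-f)(m+Au)>0 .
\]
Let $a\in(0,1]$, and let $q\ge2$ satisfy
\begin{equation}\label{eq:qcond}
1+\frac{2G\|A\|_o}{\min\{\tau,b\}}\le e^{q/2}.
\end{equation}
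Then
\[
J_{f^+}^*-J_f^*\ \ge\ \min\{(1-a)b,\ \kappa\tau\},\qquad\text{where}\quad\kappa\coloneqq\frac{a^2}{64\,c_0^3\,n\,q^4}.
\]
\end{proposition}

The dimension appears in the threshold $\kappa\tau$ but not in the factor $1-a$. The increments of FW are of order $\eps^2/C$, while we can afford a temperature of order $\eps/n$, up to a logarithm. For small $\eps$ the increments are therefore below the threshold, and the potential retains almost all of them.

\section{Nonlinear Distributionally Robust Optimization}\label{sec:ndro}

\subsection{The algorithm}
Fix $\eps\in(0,B)$ and $\eta\in(0,1]$, and let $a\coloneqq\eta/40$. Algorithm~\ref{algo} maintains the lower bound $L$ of the current model $\varphi$ and an upper bound $U$. It works in phases, and the phase of level $H$ reduces $U-L$ from at most $H$ to at most $H/2$. One of the following two rules is used throughout a run to select the weights and points $(\lambda_i,x_i)$.

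\paragraph{\bf Centroid rule}
Let $\tau\coloneqq\omega(H/4)/(7n)$. Select a single point, the mean of the probability density on $\X$ proportional to $e^{-\varphi/\tau}$.

\paragraph{\bf Gaussian rule}
Let
\begin{equation}\label{eq:param}
q\coloneqq8\log\frac{n(B+C)}{a\eps},\qquad\tau\coloneqq\frac{aH}{nq},\qquad\beta\coloneqq\frac{a\eps}{B},\qquad\zeta\coloneqq\frac a2\,\omega\Big(\frac\eps2\Big).
\end{equation}
Fix a finite set $\{x_i\}\subset(1-\beta)\X$ that has a point within distance $\zeta/G$ of each point of $(1-\beta)\X$. Compute a minimizer $(m,A)$ of $J_{\ext}$. Let $\lambda_i$ be the probability that $x_i$ is the point of this set nearest to $\Pi(m+Au)$, with ties broken by index. Both rules are deterministic.

\begin{algorithm}[ht]
\caption{Fully corrective FW algorithm for the NDRO problem \eqref{eq:ndro}}\label{algo}
\DontPrintSemicolon
\KwIn{$\P_0$, $B$, $C$, $\eps$, $\eta$, a selection rule, and the FW oracle.}
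$\atoms\gets\{\P_0\}$, \ $U\gets B$, \ $\widehat x\gets$ any point of $\X$ \quad ($\varphi$ and $L$ always refer to the current $\atoms$)\;
\For{$j=\lceil\log_2(B/\eps)\rceil,\dots,2,1$}{
 $H\gets2^j\eps$\;
 \While{$U-L>H/2$}{
  select $(\lambda_i,x_i)_i$ by the rule, and let $\P_i$ be a best response to $x_i$\;
  query $(\lambda_i,x_i,\P_i)_i$ with tolerance $\delta=aH$, and receive $(\Q,g)$\;
  $U'\gets\sum_i\lambda_i\varphi(x_i)+g+aH$\;
  \lIf{$U'<U$}{$U\gets U'$ and $\widehat x\gets\sum_i\lambda_ix_i$}
  $\atoms\gets\atoms\cup\{\Q\}$\;
 }
}
\KwOut{$\widehat x$, and $\widehat\P\in\conv\atoms$ with $\min_xF(x,\widehat\P)=L$.}
\end{algorithm}

\subsection{Convergence guarantees}

\begin{theorem}[NDRO oracle complexity]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\eps\in(0,B)$ and $\eta\in(0,1]$.
\begin{enumerate}
\item \emph{Saddle point:} With either rule, Algorithm~\ref{algo} terminates with $\Gap(\widehat x,\widehat\P)\le\eps$. In particular, strong duality holds in \eqref{eq:ndro}.
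\item \emph{Single queries:} With the centroid rule, the number of oracle calls is at most
\[
c\,n\Big(\frac C\eps+\log\frac{2B}{\eps}\Big).
\]
\item \emph{Averaged queries:} With the Gaussian rule, the number of oracle calls is at most
\[
(2+\eta)\frac C\eps+c\,\frac{n^2}{\eta^3}\log^6\frac{40n(B+C)}{\eta\eps}.
\]
\end{enumerate}
\end{theorem}

The theorem covers the variance and entropic portfolio problems, on the ambiguity sets for which smoothness is verified in \cite[Sections~6 and~7]{SM}. For both, it improves the guarantee from $O(1/\eps^2)$ to $O(1/\eps)$ and needs no regularizer. It also covers the strongly convex setting, even when $\X$ is unbounded.

\begin{corollary}[Strongly convex risks]\label{cor:SM}
Let $\X$ be closed and convex, and let conditions {\rm(i)} and {\rm(ii)} of Assumption~\ref{ass} hold. Suppose, as in \cite{SM}, that for some norm each $F(\cdot,\P)$ is $\alpha$-strongly convex and each $x\mapsto\dF{x}{\P}{\Q}$ is $C_1$-Lipschitz, with $\alpha,C_1>0$. Let $x_0$ minimize $F(\cdot,\P_0)$, and let $g_0\ge\sup_\Q\dF{x_0}{\P_0}{\Q}$ be the finite bound supplied by one oracle call. Put
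\begin{gather*}
\rho\coloneqq1+\sqrt{2g_0/\alpha},\qquad\X'\coloneqq\{x\in\X:\|x-x_0\|\le\rho\},\\
B\coloneqq\max_{x\in\X'}F(x,\P_0)-F(x_0,\P_0)+g_0+C_1\rho .
\end{gather*}
Then Theorem~\ref{thm:main} applies on $\X'$, and the output has gap at most $\eps$ on all of $\X\times\amb$.
\end{corollary}

In contrast to \eqref{eq:old}, the constants $\alpha$ and $C_1$ now affect the count only through $B$, inside logarithms.

\subsection{Lower bounds}
By an \emph{FW-type method} we mean a deterministic method that learns about $\amb$ only through averaged queries, and whose queries and output use only mixtures of $\P_0$ and earlier answers. The following bounds are classical \cite{Jaggi,Lan,NY}. We record that they remain valid for averaged queries.

\begin{proposition}[Necessary oracle calls]\label{prop:lower}
Let $B\ge C/4$ and $0<\eps\le c_2B$. Consider an FW-type method that reaches gap $\eps$ on every instance of Assumption~\ref{ass} with parameters $n,B,C$. On some such instance it makes at least
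\[
\max\Big\{\frac{C}{4\eps}-2,\ c_2\,n\log\frac B\eps\Big\}
\]
oracle calls.
\end{proposition}

In this range of parameters, Theorem~\ref{thm:main}(iii) is thus optimal up to an absolute constant whenever its first term dominates. If $C>0$, this is the case for all sufficiently small $\eps$. Theorem~\ref{thm:main}(ii) is optimal up to an absolute constant in the nearly linear regime $C\le\eps\log(B/\eps)$.

\begin{remark}[Limitations]\label{rem:limits}
Between these two regimes the bounds do not match, and we do not know whether $n^2$ can be replaced by $n$ in part (iii). We also do not know whether single queries can achieve a dimension-free leading term. For large $n$ and moderate accuracy, \eqref{eq:old} can be smaller than our bounds. Alternating the calls of the two algorithms attains the better count up to a factor of two. Finally, we make no claim about running time. The finite set in the Gaussian rule has size exponential in $n$, although in Example~\ref{ex:queries}(a) and (b) this does not enlarge the problem given to the oracle.
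\end{remark}

\section{Technical Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:models} (models)}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Fix $x,\P,\Q$, and let $h(\gamma)=F(x,\P_\gamma)$. This function is concave. For $\gamma\in(0,1]$ we have $\dF{x}{\P}{\P_\gamma}=\gamma h'_+(0)$ and $\dF{x}{\P_\gamma}{\P}=-\gamma h'_-(\gamma)$. These derivatives are finite, so $h$ is Lipschitz on $[0,1]$, and smoothness gives $h'_-(\gamma)\ge h'_+(0)-C\gamma$. Integration and concavity yield
\begin{equation}\label{eq:sandwich}
\gamma\,\dF{x}{\P}{\Q}-\frac C2\gamma^2\ \le\ F(x,\P_\gamma)-F(x,\P)\ \le\ \gamma\,\dF{x}{\P}{\Q}.
\end{equation}

\noindent\emph{Proof of (i).}
Let $\P(w)$ be the mixture of the elements of $\atoms$ with weight vector $w$. We first check that $w\mapsto F(x,\P(w))$ is upper semicontinuous on the simplex. Fix $w'$, and for another weight vector $w$ put $\gamma=\max_{j:\,w'_j>0}(1-w_j/w'_j)\in[0,1]$. Then $w=(1-\gamma)w'+\gamma w''$ for some weight vector $w''$, and $\gamma\to0$ as $w\to w'$. Use the right inequality of \eqref{eq:sandwich}, and bound the derivative by the left inequality with step $1$. This gives
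\[
F(x,\P(w))\le F(x,\P(w'))+\gamma\big(B-F(x,\P(w'))+C/2\big),
\]
which proves upper semicontinuity.

Hence best responses exist. As a supremum of continuous convex functions, $\varphi$ is convex and lower semicontinuous, so it attains its minimum. Also $0\le F(\cdot,\P_0)\le\varphi\le B$. Sion's minimax theorem \cite{Sion} gives $\sup_w\min_xF(x,\P(w))=L$, and the supremum is attained by upper semicontinuity.

\noindent\emph{Proof of (ii).}
For any $\Q'\in\amb$, convexity in $x$ and \eqref{eq:sandwich} give
\[
F\Big(\sum_i\lambda_ix_i,\Q'\Big)\le\sum_i\lambda_iF(x_i,\Q')\le\sum_i\lambda_i\big(\varphi(x_i)+\dF{x_i}{\P_i}{\Q'}\big).
\]
Together with \eqref{eq:oracle}, this proves \eqref{eq:upper}. The segment from $\P_i$ to $\Q$ lies in $\conv(\atoms\cup\{\Q\})$. So \eqref{eq:sandwich} gives $\varphi^+(x_i)-\varphi(x_i)\ge\omega(\dF{x_i}{\P_i}{\Q})$ for each $i$. Since $\omega$ is convex, Jensen's inequality proves \eqref{eq:gain}.
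\end{proof}

\subsection{Proofs of Section~\ref{sec:gauss} (Gaussian smoothing)}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
The function $h(y,s)=s\varphi(y/s)+(B/\beta)(s-1)$ is jointly convex on the convex set $\{(y,s):s\ge r(y)\}$, since its first term is a perspective. Fix $y$ and write $r=r(y)$. The function $s\mapsto s\varphi(y/s)$ is defined and convex on $[(1-\beta)r,\infty)$. Since $0\le\varphi\le B$, its chord over $[(1-\beta)r,r]$ has slope at least $-B/\beta$. Hence $h(y,\cdot)$ is nondecreasing on $[r,\infty)$, and $\ext(y)=\min_{s\ge r(y)}h(y,s)$ is convex.

By \eqref{eq:john}, $|y|/n\le r(y)\le1+2|y|$. This gives the stated growth bound, and also $\ext(y)\le2B/\beta+G|y|$. By the latter bound, every subgradient of $\ext$ has norm at most $G$. On $(1-\beta)\X$ we have $r=1$, so $\ext=\varphi$ there. The two inequalities involving $\Pi$ follow from $r\ge1$, $\varphi\ge0$ and $\varphi^+-\varphi\ge0$. In particular $\ext\ge L$. Finally, if $x^*$ minimizes $\varphi$, then $\ext((1-\beta)x^*)\le(1-\beta)L+\beta\varphi(0)\le L+\beta B$.
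\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
(i) Let $y^*$ minimize $f$, and let $s\in(0,1)$. Compare $(m,A)$ with $((1-s)m+sy^*,(1-s)A)$. Optimality and the convexity of $f$ give
\[
s\big(\E f(m+Au)-\min f\big)\le-n\tau\log(1-s).
\]
Divide by $s$ and let $s\downarrow0$.

(ii) We have $\E|m+Au|\ge\max\{|m|,\sqrt{2/\pi}\,\|A\|_o\}$. By the growth bound in Lemma~\ref{lem:ext}, the sublevel sets of $J_f$ are bounded. The log-determinant keeps them away from singular matrices, so a minimizer exists. At a minimizer, (i) gives
\[
\frac B\beta\Big(\sqrt{\frac2\pi}\,\frac{\|A\|_o}{n}-1\Big)\le\E f(m+Au)\le\min f+n\tau\le2B .
\]
Since $\beta\le1/4$, we get $\|A\|_o\le2n$. Hence $J_f^*\ge\E f(m+Au)\ge L$. For the upper bound, evaluate $J_f$ at $(y^*,(\tau/G)I)$, where the expectation is at most $\min f+\tau\sqrt n\le L+\beta B+n\tau$.
\end{proof}

We use two standard facts about the Gaussian measure. By hypercontractivity, a polynomial $Y$ of degree at most two satisfies $\|Y\|_p\le(p-1)\|Y\|_2$ for $p\ge2$ \cite[Chapter~5]{Janson}. By the Poincar\'e inequality, a $\Lambda$-Lipschitz function has variance at most $\Lambda^2$ \cite[Section~3.7]{BLM}, and so $\|f\|_2\le\|f\|_1+\Lambda$.

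\begin{proof}[Proof of Lemma~\ref{lem:change}]
Let $|\theta|\le1/2$, $M=(I+D)^{-1}$ and $\widetilde D=(I-M^2)/2$. Then $\E_\theta f=\E_0[fe^Z]$, where the log-likelihood ratio is
\begin{align*}
Z(y)&=\tfrac12|y|^2-\tfrac12|M(y-d)|^2-\log\det(I+D)\\
&=(M^2d)^\top y+\big(y^\top\widetilde Dy-\tr\widetilde D\big)+\big(\tr\widetilde D-\log\det(I+D)-\tfrac12|Md|^2\big).
\end{align*}
For $|t|\le1/2$, both $(1-(1+t)^{-2})/2$ and $\log(1+t)$ equal $t+O(t^2)$. Apply this to the eigenvalues of $D$. We find that $\|\widetilde D-D\|_F$, $|M^2d-d|$ and the last bracket above are all $O(|\theta|^2)$, with absolute constants. Since $\|S_\theta\|_2^2=|d|^2+2\|D\|_F^2$ for every $\theta$, it follows that
\[
\|Z\|_2\le c_1|\theta|,\qquad\|Z-S_\theta\|_2\le c_1|\theta|^2
\]
for some $c_1\ge1$. Put $z=e\,c_1q|\theta|$, and suppose that $z\le1/2$. Hypercontractivity and $j^j\le e^jj!$ give $\|Z^j\|_q=\|Z\|_{jq}^j\le j!\,z^j$ for all $j\ge1$. Summing the exponential series, we obtain
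\[
\|e^Z-1\|_q\le2z,\qquad\|e^Z-1-S_\theta\|_q\le c_1q|\theta|^2+2z^2 .
\]
For the conjugate exponent $q'=q/(q-1)$, interpolation gives $\|f\|_{q'}\le\|f\|_1^{1-2/q}\|f\|_2^{2/q}\le e\,b$. H\"older's inequality now proves \eqref{eq:first} and \eqref{eq:second} for a large enough $c_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
We show that every Gaussian that nearly minimizes $J_f$ is close enough to the optimal one for \eqref{eq:first} to apply to $f^+-f$.

\noindent\emph{Normalization.}
The potential depends only on the law of $m+Au$, because $2\log\det A$ is the log-determinant of its covariance. An invertible affine map permutes the nondegenerate Gaussians and shifts this log-determinant by a constant. We may therefore replace $f$ and $f^+$ by
\[
y\mapsto\frac{f(m+Ay)-\min f}{\tau}\qquad\text{and}\qquad y\mapsto\frac{f^+(m+Ay)-\min f}{\tau},
\]
and $b$ by $b/\tau$. The new functions are $\Lambda$-Lipschitz with $\Lambda\coloneqq G\|A\|_o/\tau$. From now on, the temperature is $1$, $\min f=0$, and the minimizer is $(0,I)$. Condition \eqref{eq:qcond} reads $1+2\Lambda/\min\{1,b\}\le e^{q/2}$.

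Put $\Delta=f^+-f\ge0$. Lemma~\ref{lem:bias}(i) and the Poincar\'e inequality give
\begin{equation}\label{eq:norms}
\|f\|_1\le n,\quad\|f\|_2\le n+\Lambda\le n\,e^{q/2},\qquad\|\Delta\|_1=b,\quad\|\Delta\|_2\le b+2\Lambda\le b\,e^{q/2}.
\end{equation}
By \eqref{eq:second}, the derivative of $\theta\mapsto\E_\theta f$ at $0$ is $\theta\mapsto\E_0[fS_\theta]$. The optimality of $(0,I)$ therefore gives
\begin{equation}\label{eq:stat}
\E_0[fS_\theta]=\tr D\qquad\text{for all }\theta=(d,D).
\end{equation}
So the convex function $\Psi(d,D)\coloneqq\E_\theta f-\E_0f-\tr D$ has value and derivative zero at the origin, and is nonnegative. For $I+D\succ0$,
\begin{equation}\label{eq:excess}
J_f(d,I+D)-J_f^*=\Psi(d,D)+\big(\tr D-\log\det(I+D)\big).
\end{equation}
Suppose that this quantity is at most $\kappa$. We claim that $|\theta|\le a/(c_0q)$.

\noindent\emph{The covariance.}
For $t>-1$ we have $t-\log(1+t)\ge\min\{t^2,1\}/4$. Since $\kappa<1/4$, \eqref{eq:excess} implies $\|D\|_F^2\le4\kappa$ and $\Psi(d,D)\le\kappa$. In particular $\|D\|_F\le1/(c_0q)$. By \eqref{eq:second}, \eqref{eq:norms} and \eqref{eq:stat}, we have $\Psi(0,-D)\le4c_0nq^2\kappa$. Convexity then gives
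\begin{equation}\label{eq:half}
\Psi(d/2,0)\le\tfrac12\Psi(d,D)+\tfrac12\Psi(0,-D)\le\tfrac52\,c_0nq^2\kappa .
\end{equation}

\noindent\emph{The mean.}
Write $d=|d|v$ with $|v|=1$, and let $p$ be the standard normal density on $\R$. The function $\chi(t)=\E f(tv+(I-vv^\top)u)$ is convex and $\Lambda$-Lipschitz. Its second derivative $\chi''$ is thus a nonnegative measure of mass at most $2\Lambda$. Let
\[
w(s)\coloneqq\Psi(sv,0)=\int\chi(t)\big(p(t-s)-p(t)\big)\,{\rm d}t .
\]
Then $w(0)=w'(0)=0$ and $w''(s)=\int p(t-s)\,\chi''({\rm d}t)$. Applying \eqref{eq:stat} to $(0,vv^\top)$ gives
\[
w''(0)=\int\chi(t)(t^2-1)p(t)\,{\rm d}t=1 .
\]
Hence $\nu({\rm d}t)=p(t)\chi''({\rm d}t)$ is a probability measure. By Jensen's inequality, its mean $\bar t$ satisfies
\[
e^{\bar t^2/2}\le\int e^{t^2/2}\,\nu({\rm d}t)\le\frac{2\Lambda}{\sqrt{2\pi}}\le e^{q/2},
\]
so $|\bar t|\le\sqrt q$. For $0\le s\le1/(2\sqrt q)$, another use of Jensen's inequality gives
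\[
w''(s)=\int e^{st-s^2/2}\,\nu({\rm d}t)\ge e^{-s\sqrt q-s^2/2}\ge e^{-1}.
\]
Since $w$ is nondecreasing on $[0,\infty)$, we get $w(s)\ge\frac16\min\{s^2,1/(4q)\}$ for all $s\ge0$. Take $s=|d|/2$ and use \eqref{eq:half}:
\[
\min\{|d|^2,1/q\}\le60\,c_0nq^2\kappa .
\]
The right-hand side is smaller than $1/q$, so it bounds $|d|^2$. Therefore $|\theta|^2\le64\,c_0nq^2\kappa=a^2/(c_0q)^2$, as claimed.

\noindent\emph{Conclusion.}
For every $\theta$ with $I+D\succ0$, we have $J_{f^+}(d,I+D)=J_f(d,I+D)+\E_\theta\Delta$. If \eqref{eq:excess} exceeds $\kappa$, this is at least $J_f^*+\kappa$, because $\Delta\ge0$. Otherwise $|\theta|\le a/(c_0q)$. Then \eqref{eq:first} and \eqref{eq:norms} give $\E_\theta\Delta\ge(1-a)b$, so $J_{f^+}(d,I+D)\ge J_f^*+(1-a)b$. Taking the infimum and undoing the normalization completes the proof.
\end{proof}

\subsection{Proofs of Section~\ref{sec:ndro} (NDRO)}

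\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:upper}, the inequalities $L\le\sup_\Q F(\widehat x,\Q)\le U$ hold throughout the run. The bound $U$ never increases, and $\varphi$ and $L$ never decrease. The phase of level $H$ starts with $U-L\le H$. The levels satisfy
\begin{equation}\label{eq:levels}
2\eps\le H<2B,\qquad\sum_H\frac1H\le\frac1\eps .
\end{equation}

\noindent\emph{Proof of (i): Saddle point.}
Termination follows from the counts below. At the end $U-L\le\eps$, and $\widehat\P$ exists by Lemma~\ref{lem:step}(i). Thus $\Gap(\widehat x,\widehat\P)\le U-L\le\eps$. Letting $\eps\downarrow0$ gives strong duality.

\smallskip
\noindent\emph{Proof of (ii): Single queries.}
Let $\mu$ be the probability measure on $\X$ with density proportional to $e^{-\varphi/\tau}$, and define
\[
V(\varphi,\tau)\coloneqq-\log\Big(\frac1{\vol\X}\int_\X e^{-(\varphi(x)-L)/\tau}\,{\rm d}x\Big)\ge0 .
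\]
This quantity does not decrease when $\tau$ is lowered. Let $x^*$ minimize $\varphi$. We have $n\tau\le B$, and $\varphi-L\le n\tau$ on the set $x^*+(n\tau/B)(\X-x^*)$. Hence
\begin{equation}\label{eq:V}
V(\varphi,\tau)\le n+n\log\frac{B}{n\tau}.
\end{equation}

We need two known properties of $\mu$. First, $\mu$ is log-concave, so every closed halfspace that contains its mean has measure at least $1/e$ \cite[Lemma~5.12]{LV}. Second, $\E_\mu[\varphi-L]\le n\tau$; cf.\ \cite{KV}. To see this, restrict the normalizing integral of $\mu$ to $x^*+(1-s)(\X-x^*)$ and use convexity. This gives $1\ge(1-s)^n\,\E_\mu e^{s(\varphi-L)/\tau}$. Then apply Jensen's inequality and let $s\downarrow0$.

Consider a call, at the point $x$, that is not the last of its phase. Then $U'-L>H/2$, where $L$ is the value before the call. Writing $\sigma=\varphi(x)-L\ge0$, we get $g\ge H/4-\sigma$. Since $\omega$ is nondecreasing and $1$-Lipschitz, \eqref{eq:gain} yields
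\[
\varphi^+(x)\ge L+\sigma+\omega(H/4-\sigma)\ge L+\omega(H/4)=L+7n\tau .
\]
The point $x$ is interior to $\X$, so $\varphi^+$ has a subgradient there. Hence $\varphi^+\ge L+7n\tau$ on the intersection of $\X$ with a halfspace containing $x$. By Markov's inequality, $\mu(\varphi>L+6n\tau)\le1/6$. Thus $\varphi^+-\varphi\ge\tau$ on a set of measure at least $1/e-1/6>1/5$, and
\[
\E_\mu e^{-(\varphi^+-\varphi)/\tau}\le1-\tfrac15(1-e^{-1})\le e^{-1/8}.
\]
In other words, the call raises $L/\tau+V(\varphi,\tau)$ by at least $1/8$. The last call of the phase does not lower this quantity.

During a phase $L$ grows by at most $H$. By \eqref{eq:V} the phase is therefore finite, and it has at most $1+8(H/\tau+V_{\rm end}-V_{\rm start})$ calls. Between phases, $\varphi$ is unchanged and $\tau$ is lowered. So the differences $V_{\rm end}-V_{\rm start}$ sum to at most the final value of $V$. By \eqref{eq:omega}, $H/\tau\le7n(8+32C/H)$. By \eqref{eq:V} with $H=2\eps$, the final value of $V$ is at most
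\[
n+n\log\Big(\frac{28B}{\eps}\Big(1+\frac{2C}{\eps}\Big)\Big)\le n+n\log\frac{28B}{\eps}+\frac{2nC}{\eps}.
\]
Summing over the $\lceil\log_2(B/\eps)\rceil$ phases and using \eqref{eq:levels} proves (ii).

\smallskip
\noindent\emph{Proof of (iii): Averaged queries.}
We first check the parameters \eqref{eq:param}. Clearly $\beta\le1/4$ and $n\tau\le B$. Let $R=n(B+C)/(a\eps)\ge40$, so that $e^{q/2}=R^4$ and $2\le q\le R$. We have $G=4B^2/(a\eps)$, and \eqref{eq:omega} gives $\omega(\eps/2)\ge\eps^2/(8(B+C))$. Therefore
\[
\frac{nG}{\tau}\le2qR^2\le2R^3,\qquad\frac{nG}{\omega(\eps/2)/2}\le64a^2R^3\le R^3 .
\]
It follows that $1+\log(2nG/\tau)\le q$. It also follows that \eqref{eq:qcond} holds whenever $\|A\|_o\le2n$ and $b\ge\omega(\eps/2)/2$.

Fix a phase, and suppose that it makes at least $K\ge1$ calls, numbered $0,\dots,K-1$. Let $\varphi_k,L_k,U_k$ be the values before call $k$, and let $J_k=J^*_{\ext_k}$. Put
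\[
s_k\coloneqq U_{K-1}-aH-\zeta-J_k,\qquad k=0,\dots,K-1 .
\]
This sequence is nonincreasing. By Lemma~\ref{lem:bias}(ii), $L_0\le J_k\le L_{K-1}+a\eps+aH$. Since call $K-1$ is made, $U_{K-1}-L_{K-1}>H/2$. Also $U_{K-1}-L_0\le H$ and $\zeta\le a\eps/4$. Consequently,
\begin{equation}\label{eq:srange}
\frac\eps2\le\frac H4\le\frac{(1-6a)H}{2}\le s_k\le H .
\end{equation}

Let $k\le K-2$. Let $Y=m+Au$ be the Gaussian vector used in call $k$, and let $X$ be the point of $\{x_i\}$ nearest to $\Pi(Y)$. Thus $X=x_i$ with probability $\lambda_i$. By Lemma~\ref{lem:ext}, the values of any model at $X$ and at $\Pi(Y)$ differ by at most $\zeta$. Lemmas~\ref{lem:ext} and~\ref{lem:bias}(ii) give
\[
\E\varphi_k(X)\le\E\ext_k(Y)+\zeta\le J_k+\zeta .
\]
The value $g$ returned by this call satisfies $U_{K-1}\le U_{k+1}\le\E\varphi_k(X)+g+aH$. Hence $g\ge s_k$. By Lemma~\ref{lem:ext}, \eqref{eq:gain} and \eqref{eq:srange},
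\[
b\coloneqq\E(\ext_{k+1}-\ext_k)(Y)\ge\E(\varphi_{k+1}-\varphi_k)(X)-2\zeta\ge\omega(s_k)-a\,\omega(\eps/2)\ge(1-a)\,\omega(s_k).
\]
In particular $b\ge\omega(\eps/2)/2$, so Proposition~\ref{prop:stability} applies. We obtain
\[
s_k-s_{k+1}=J_{k+1}-J_k\ge\min\{(1-2a)\,\omega(s_k),\ \kappa\tau\}\ge\min\Big\{(1-2a)\frac{s_k^2}{2C},\ \kappa\tau\Big\}.
\]
The last step uses \eqref{eq:omega} and $(1-2a)s_k/2\ge H/10\ge\kappa\tau$.

By \eqref{eq:srange}, at most $H/(\kappa\tau)=64c_0^3n^2q^5/a^3$ indices satisfy $s_k-s_{k+1}\ge\kappa\tau$. At any other index $k\le K-2$, we must have $C>0$ and
\[
\frac1{s_{k+1}}-\frac1{s_k}\ge\frac{s_k-s_{k+1}}{s_k^2}\ge\frac{1-2a}{2C}.
\]
By \eqref{eq:srange} again, the number of these other indices is at most
\[
\frac{2C}{1-2a}\Big(\frac{2}{(1-6a)H}-\frac1H\Big)\le\frac{2C}{H}\cdot\frac{1+6a}{1-8a}\le(2+\eta)\frac CH ,
\]
since $a=\eta/40\le1/40$. Therefore
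\[
K\le1+(2+\eta)\frac CH+\frac{64\,c_0^3\,n^2q^5}{a^3}.
\]
There are at most $q$ phases. Summing over them and using \eqref{eq:levels} proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:SM}]
For $x\in\X'$ and $\Q\in\amb$, concavity and the Lipschitz condition give
\[
F(x,\Q)\le F(x,\P_0)+\dF{x}{\P_0}{\Q}\le F(x,\P_0)+g_0+C_1\|x-x_0\| .
\]
So Assumption~\ref{ass} holds on $\X'$ with the stated $B$. Let $x'$ minimize the final model $\varphi$ over $\X'$. Since $F(x',\widehat\P)\le\varphi(x')=L=\min_{\X'}F(\cdot,\widehat\P)$, the point $x'$ also minimizes $F(\cdot,\widehat\P)$ over $\X'$. By strong convexity,
\[
F(x_0,\P_0)+\frac\alpha2\|x'-x_0\|^2\le F(x',\P_0)\le\varphi(x')\le\varphi(x_0)\le F(x_0,\P_0)+g_0 .
\]
Thus $\|x'-x_0\|<\rho$. So $x'$ is a local, and hence global, minimizer of the convex function $F(\cdot,\widehat\P)$ on $\X$. The gap on $\X$ therefore equals the gap on $\X'$.
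\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\X=[-1,1]^n$ in both constructions. For the first bound we use the sparsity argument of \cite{Jaggi,Lan}. Let $\amb$ be the set of all distributions on $M>(C/(4\eps))^2$ points, let $\P_0$ be a point mass, and let $F(x,\P)=-\frac C4\sum_j\P(\{j\})^2$. Assumption~\ref{ass} holds because $B\ge C/4$. The objective of every query is affine, so the oracle may answer with a point mass. Suppose that the method stops after $N<C/(4\eps)-2$ calls. Its output is then supported on at most $N+1$ points. Since $M>(N+1)(N+2)$, its gap is at least
\[
\frac C4\Big(\frac1{N+1}-\frac1M\Big)\ge\frac{C}{4(N+2)}>\eps .
\]

For the second bound we use the theorem of Nemirovski and Yudin \cite{NY}. It states that, for $\eps\le c_2B$, a deterministic method needs at least $c_2n\log(B/\eps)$ evaluations of the value and a subgradient, in the worst case, to minimize a convex Lipschitz function $f:[-1,1]^n\to[0,B]$ to accuracy $\eps$. Given such an $f$, let $\amb$ consist of the finitely supported distributions on the affine functions $\xi$ with $\xi\le f$ on $\X$. Let $\P_0$ be the point mass at the zero function, and let $F(x,\P)=\E_\P[\xi(x)]$. Assumption~\ref{ass} holds for every $C\ge0$, and $\sup_\P F(\cdot,\P)=f$. Up to a constant, the objective of a query is $\E_\Q[\xi(\bar x)]$ with $\bar x=\sum_i\lambda_ix_i$. The point mass at a tangent of $f$ at $\bar x$ is an exact answer, and it costs one first-order evaluation. Finally, $\Gap(\widehat x,\widehat\P)\le\eps$ implies $f(\widehat x)-\min f\le\eps$, so the cited bound applies.
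\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{CB} E.~Challis and D.~Barber, \emph{Gaussian Kullback-Leibler approximate inference}, J. Mach. Learn. Res., 14 (2013), pp.~2239--2286.
\bibitem{FHLM} H.~Fokkema, D.~van der Hoeven, T.~Lattimore, and J.~J.~Mayo, \emph{Online Newton method for bandit convex optimisation}, arXiv:2406.06506.
\bibitem{FG} I.~Fomin and A.~V.~Gasnikov, \emph{Saddle-point problems with a low-dimensional block do not need accurate inner solves}, arXiv:2609.32441.
\bibitem{GSH} K.-H.~Giang-Tran, S.~Shafiee, and N.~Ho-Nguyen, \emph{Projection-free algorithms for minimax problems}, arXiv:2603.29870.
\bibitem{Gladin} E.~Gladin, A.~Sadiev, A.~Gasnikov, P.~Dvurechensky, A.~Beznosikov, and M.~Alkousa, \emph{Solving smooth min-min and min-max problems by mixed oracle algorithms}, arXiv:2103.00434.
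\bibitem{HWP} J.~Halbey, K.~Welzel, and S.~Pokutta, \emph{Logarithmic oracle complexity for convex minimization with linear oracles}, arXiv:2612.41315.
\bibitem{Jaggi} M.~Jaggi, \emph{Revisiting Frank-Wolfe: Projection-free sparse convex optimization}, in Proc. ICML, 2013, pp.~427--435.
\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{John} F.~John, \emph{Extremum problems with inequalities as subsidiary conditions}, in Studies and Essays Presented to R.~Courant, Interscience, 1948, pp.~187--204.
\bibitem{KV} A.~T.~Kalai and S.~Vempala, \emph{Simulated annealing for convex optimization}, Math. Oper. Res., 31 (2006), pp.~253--266.
\bibitem{KP} V.~Kolmogorov and T.~Pock, \emph{One-sided Frank-Wolfe algorithms for saddle problems}, arXiv:2101.12617.
\bibitem{KMNS} D.~Kuhn, P.~Mohajerin Esfahani, V.~A.~Nguyen, and S.~Shafieezadeh-Abadeh, \emph{Wasserstein distributionally robust optimization: Theory and applications in machine learning}, INFORMS TutORials in Operations Research, 2019, pp.~130--166.
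\bibitem{Lan} G.~Lan, \emph{The complexity of large-scale convex programming under a linear optimization oracle}, arXiv:1309.5550.
\bibitem{Lattimore} T.~Lattimore, \emph{Bandit convex optimisation}, arXiv:2402.06535.
\bibitem{LV} L.~Lov\'asz and S.~Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms, 30 (2007), pp.~307--358.
\bibitem{MB} A.~Mutapcic and S.~Boyd, \emph{Cutting-set methods for robust convex optimization with pessimizing oracles}, Optim. Methods Softw., 24 (2009), pp.~381--406.
\bibitem{NY} A.~S.~Nemirovski and D.~B.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{SM} M.~R.~Sheriff and P.~Mohajerin Esfahani, \emph{Nonlinear distributionally robust optimization}, arXiv:2306.03202.
\bibitem{Sion} M.~Sion, \emph{On general minimax theorems}, Pacific J. Math., 8 (1958), pp.~171--176.
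\bibitem{VDJF} M.-L.~Vladarean, N.~Doikov, M.~Jaggi, and N.~Flammarion, \emph{Linearization algorithms for fully composite optimization}, arXiv:2302.12808.
\end{thebibliography}

\end{document}
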